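\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Dimension Dependent Bounds on the Expected Convergence Rate of Extended SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In extended SGD, introduced by Nguyen, Nguyen and van Dijk (NeurIPS 2019), the step size may use the full gradient at the current iterate, but not the next sample. They stated a dimension independent $\Omega(1/t)$ lower bound for it on a class of quadratics with Gaussian noise. We show that this bound fails and find the correct one. For each fixed objective in that class and a known horizon $t$, the optimal expected squared distance to the minimizer is $e^{-\Theta(t)}$ in dimension $1$, $\exp(-\Theta((t/\ln t)^{1/3}))$ in dimension $2$, $\Theta(1/t^2)$ in dimension $3$, $\Theta(1/(t\ln t))$ in dimension $4$, and $\Theta(1/t)$ only from dimension $5$ on. For isotropic noise in dimension at least $2$ we also find the optimal cumulative error with its exact leading constant. In dimensions $2$, $3$ and $4$, no single rule is within a constant factor of optimal for all $t$. The upper bounds in dimensions $1$, $3$ and $4$ extend to every fixed strongly convex objective with smooth convex components whose gradient noise at the minimizer has a nonsingular covariance and a finite third moment (in dimension $4$, the Hessian must exist at the minimizer).
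\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{w\in\R^d}\ \{F(w)=\E[f(w;\xi)]\},
\]
where $F$ is $\mu$-strongly convex with minimizer $w_*$. Stochastic gradient descent (SGD) \cite{RM} draws independent samples $\xi_0,\xi_1,\dots$ and computes
\[
w_{i+1}=w_i-\eta_i\nabla f(w_i;\xi_i).
\]
We measure its error and its noise by
\[
Y_t=\E[\|w_t-w_*\|^2],\qquad N=2\,\E[\|\nabla f(w_*;\xi)\|^2].
\]

How small can $Y_t$ be made by the choice of step sizes alone? Nguyen, Nguyen and van Dijk \cite{NNV} studied this question in a generous model called \emph{extended SGD}. An oracle reveals $N$, $Y_i$ and the full gradient $\nabla F(w_i)$, and this information may be used only to choose the scalar $\eta_i$ before $\xi_i$ is drawn. Their Theorem~1 asserts that, on a class of quadratics with Gaussian noise, one sequence of step sizes is optimal for all $t$ simultaneously and has
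\begin{equation}\label{old}
Y_t\ge(1-o(1))\frac{N}{2\mu^2t}
\end{equation}
in every dimension. This is correct for deterministic step sizes. We show that it is incorrect for extended SGD.

\vspace{2mm}
\noindent{\bf Problem Statement and Contributions:}
We want to know exactly how much step sizes can gain from observing the trajectory. Throughout, the objective is fixed while $t\to\infty$, and both the step size rule and the constants may depend on the objective.
\begin{enumerate}
\item On the class of \cite{NNV}, with a known horizon, we prove matching upper and lower bounds in every dimension (Theorem~\ref{main}). They match up to constants in the exponent for $d\le2$ and up to constant factors for $d\ge3$. There are five regimes, and the order $1/t$ can be beaten if and only if $d\le4$. The lower bounds cover every rule that does not look at the next sample.
\item On the same class with isotropic noise, we determine the optimal cumulative error $\sum_{i<t}Y_i$ (Theorem~\ref{cum}). In units of $N/(2\mu^2)$, deterministic step sizes give $\ln t$ at best. Extended SGD gives $\ln\ln t$ for $d=2$ and $(1-2/d)\ln t$ for $d\ge3$, up to a factor $1+o(1)$.
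\item On this class, for $d\in\{2,3,4\}$, no rule is within a constant factor of optimal for all $t$ (Corollary~\ref{univ}).
\item The speedup does not need Gaussian noise or a quadratic objective. Under the smoothness and noise conditions of Assumptions~\ref{a1} and~\ref{a2}, the numbers $\|\nabla F(w_i)\|$ suffice to reach $Y_t=O(1/t^2)$ at a known horizon whenever $d\le3$ (Theorem~\ref{gen}).
\end{enumerate}

\noindent{\bf Outline:}
Section~\ref{back} recalls the known bounds. Section~\ref{frame} defines the classes of step size rules. Section~\ref{res} states the results, and Section~\ref{concl} concludes. The supplementary material contains all remaining proofs and discusses related work.

\section{Background}\label{back}

\subsection{Upper Bound for Deterministic Step Sizes}

\begin{ass}\label{a1}
$F$ is $\mu$-strongly convex, every $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $N<\infty$. The initial point is independent of the samples, and $Y_0<\infty$.
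\end{ass}

Under this assumption, every $w\in\R^d$ and $0\le\eta\le1/(2L)$ satisfy \cite{Hog}
\begin{equation}\label{rec}
\E[\|w-\eta\nabla f(w;\xi)-w_*\|^2]\le(1-\mu\eta)\|w-w_*\|^2+\eta^2N .
\end{equation}
The step sizes $\eta_i=2/(\mu i+4L)$ then give $Y_t=O(1/t)$ \cite{Hog}; see also \cite{Gower}.

\subsection{Lower Bound for Gaussian Quadratics}

The \emph{Gaussian class} consists of the problems in which a sample is an independent pair $(s,\xi)$ and
\[
f(w;s,\xi)=\frac s2\|w-\xi\|^2,\qquad \xi\sim\mathcal N(m,\Sigma),\quad\Sigma\succ0,\qquad s\in[0,L],\quad\E[s]=\mu>0.
\]
Here $w_*=m$. As in \cite{NNV}, the initial point is an independent draw from $\mathcal N(m,\Sigma)$. That paper takes $s$ to be a particular mixture of uniform variables, while we allow any distribution.

The proof of \eqref{old} in \cite{NNV} conditions on the past, and then takes a full expectation in which $\eta_t$ is treated as a constant. The argument is extended to the oracle $\nabla F(w_t)$ on the ground that $\eta_t$ remains independent of $\xi_t$. However, $\eta_t$ can then be correlated with $\|w_t-w_*\|^2$, so the recurrence for $Y_t$ no longer follows. Our rules exploit this correlation.

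\section{Framework for Step Size Rules}\label{frame}

A \emph{rule} is a sequence of step sizes $\eta_i\ge0$ in which $\eta_i$ is a measurable function of $w_0$, the samples of iterations $0,\dots,i-1$, and an independent random seed. Let $\mathcal A_{all}$ be the class of all rules. It contains the class $\mathcal A_{ExtSGD}$ of \cite{NNV}, whose step sizes are computed from $\mu$, $L$ and the oracle's answers so far. Following \cite{NNV}, put
\[
\gamma_t^F(\mathcal A)=\inf_{A\in\mathcal A}Y_t(F,A).
\]
The infimum is taken after the problem and $t$ are fixed, so a rule may be tuned to both.

We prove all lower bounds for $\mathcal A_{all}$. The rules in our upper bounds are functions of $w_0,\dots,w_i$. They belong to $\mathcal A_{ExtSGD}$ because $\nabla F$ is injective. Hence our results hold for both classes, and we simply write $\gamma_t^F$.

Zero steps are only a convenience. Our step sizes are bounded, and adding $\epsilon$ to each of them, as computed along the unperturbed trajectory, changes $Y_0,\dots,Y_t$ by $O(\epsilon)$ for fixed $t$.

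\section{Upper and Lower Bounds for Extended SGD}\label{res}

\begin{thm}\label{main}
Fix a problem in the Gaussian class. As $t\to\infty$,
\[
\gamma_t^F=\begin{cases}
\exp(-\Theta(t)), & d=1,\\
\exp\big(-\Theta((t/\ln t)^{1/3})\big), & d=2,\\
\Theta(1/t^2), & d=3,\\
\Theta(1/(t\ln t)), & d=4,\\
\Theta(1/t), & d\ge5.
\end{cases}
\]
\end{thm}

The following picture, which is not used in the proofs, explains the critical dimension. If each step is somewhat shorter than the current distance to $w_*$, the iterates resemble a Brownian path. For $d\ge3$, such a path comes within distance $\epsilon$ of $w_*$ with probability about $\epsilon^{d-2}$. A rule can stop after a success and try again after a failure. With $t$ attempts it reaches $\epsilon^2\approx t^{-2/(d-2)}$, which equals $1/t$ at $d=4$.

Failed attempts make the earlier errors large. The next theorem shows what is possible when every iterate counts.

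\begin{thm}\label{cum}
Fix a problem in the Gaussian class with $\Sigma=\sigma^2I$ and $d\ge2$. As $t\to\infty$,
\[
\inf_A\sum_{i<t}Y_i(F,A)=(1+o(1))\,\frac{N}{2\mu^2}\cdot\begin{cases}\ln\ln t,&d=2,\\ (1-2/d)\ln t,&d\ge3.\end{cases}
\]
A single rule, independent of $t$, attains this. For other $\Sigma\succ0$, the same statements hold up to constant factors.
\end{thm}

Thus, for isotropic noise, \eqref{old} fails in every dimension.

\begin{cor}\label{univ}
For a problem in the Gaussian class with $d\in\{2,3,4\}$, every rule satisfies $\limsup_{t\to\infty}Y_t/\gamma^F_t=\infty$.
\end{cor}

\begin{proof}
If $Y_t=O(\gamma_t^F)$, then by Theorem~\ref{main} the sum $\sum_{i<t}\min(Y_i,1)$ is $O(1)$ for $d=2,3$ and $O(\ln\ln t)$ for $d=4$. This contradicts the lower bound of Theorem~\ref{cum}, which we prove in Section~\ref{cumlow} even for truncated errors.
\end{proof}

Three of the fast rates hold well beyond the Gaussian class.

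\begin{ass}\label{a2}
The matrix $V=\E[\nabla f(w_*;\xi)\nabla f(w_*;\xi)^{\mathrm T}]$ is nonsingular, and $\E[\|\nabla f(w_*;\xi)\|^3]<\infty$.
\end{ass}

\begin{thm}\label{gen}
Fix a problem that satisfies Assumptions~\ref{a1} and~\ref{a2}.
\begin{enumerate}
\item[(a)] If $d=1$, a rule independent of $t$ achieves $Y_t\le e^{-\Omega(t)}$.
\item[(b)] If $d\le3$, then $\gamma_t^F=O(1/t^2)$. This is achieved by a rule that observes only the numbers $\|\nabla F(w_i)\|$.
\item[(c)] If $d=4$ and $\nabla F$ is differentiable at $w_*$, then $\gamma_t^F=O(1/(t\ln t))$.
\end{enumerate}
\end{thm}

The rule in (b) is simple. In units where $\mu=1$, it uses a constant step size until $\|\nabla F(w_i)\|$ falls below a threshold. It then uses $\eta_i=\|\nabla F(w_i)\|^{4/3}$, and returns to the constant step size if the norm exceeds a second threshold. It stops when $\|\nabla F(w_i)\|\le C/(t-i)$, or when only a constant number of iterations remain.

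\vspace{2mm}
\noindent{\bf Scope:} These rules use exact information about $\nabla F$, so they do not conflict with lower bounds for purely stochastic oracles \cite{ABRW}. Their constants also cannot depend on $\mu$, $L$ and $N$ alone. For $t\ge2$, take $d=1$, $f(w;\xi)=\frac\mu2(w-\xi)^2$ and $w_0=0$. Let $\xi=B$ with probability $p=1/t$ and $\xi=0$ otherwise, so that $N=2\mu^2p(1-p)B^2$. No rule moves before it draws $B$, and therefore
\[
Y_t\ge(1-p)^tp^2B^2\ge\frac{N}{2e\mu^2t}.
\]
So the order $1/t$ remains a valid lower bound when the problem may change with $t$.

\section{Conclusion}\label{concl}

On a fixed Gaussian quadratic, step sizes that observe the trajectory beat the order $1/t$ exactly in dimensions at most four. In dimensions two to four, the optimal rate requires knowledge of the horizon. We have not determined the leading constants in Theorem~\ref{main}, or the optimal rate in the plane for general noise.

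\begin{thebibliography}{99}\small
\bibitem{ABRW} A.~Agarwal, P.~Bartlett, P.~Ravikumar, M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{Alex} K.~Alexander. Controlled random walk with a target site. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{AZ} S.~Armstrong, O.~Zeitouni. Local asymptotics for controlled martingales. arXiv:1402.2402.
\bibitem{BZ} L.~Bai, B.~Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.
\bibitem{Ge} R.~Ge, S.~Kakade, R.~Kidambi, P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem{Gower} R.~Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, P.~Richt\'arik. SGD: general analysis and improved rates. \emph{ICML}, 2019.
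\bibitem{GS} B.~Grimmer, Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres, O.~Zeitouni. Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.} 19, 2014.
\bibitem{KS} G.~Kornowski, O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
\bibitem{Lam} J.~Lamperti. Criteria for the recurrence or transience of stochastic process I. \emph{J. Math. Anal. Appl.} 1, 1960.
\bibitem{Hog} L.~M.~Nguyen, P.~H.~Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, M.~Tak\'a\v c. SGD and Hogwild! Convergence without the bounded gradients assumption. \emph{ICML}, 2018.
\bibitem{NNV} P.~H.~Nguyen, L.~M.~Nguyen, M.~van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. \emph{NeurIPS}, 2019. arXiv:1810.04723.
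\bibitem{RM} H.~Robbins, S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Schaul} T.~Schaul, S.~Zhang, Y.~LeCun. No more pesky learning rates. \emph{ICML}, 2013.
\bibitem{Stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{Wu} Y.~Wu, M.~Ren, R.~Liao, R.~Grosse. Understanding short-horizon bias in stochastic meta-optimization. \emph{ICLR}, 2018.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proofs of the Upper Bounds}

\subsection{Setup}

Dividing $f$ by $\mu$ and multiplying the step sizes by $\mu$, we may assume $\mu=1\le L$. In the Gaussian class put $v=\E[s^2]$, so that $V=v\Sigma$ and $N=2v\operatorname{Tr}\Sigma$. For other problems put $v=1$ and $\Sigma=V$. Define
\begin{gather*}
x=\Sigma^{-1/2}(w-w_*),\qquad g=\Sigma^{-1/2}\nabla f(w;\xi),\qquad Q=\|w-w_*\|^2,\\
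r=\|x\|,\qquad \omega=x/r,\qquad u=\ln(1/r).
\end{gather*}
Then $Q\asymp r^2\asymp\|\nabla F(w)\|^2$. A prime on $x,r,u$ or $Q$ denotes the value after one step, so $x'=x-\eta g$. One-step expectations are conditional on the past. Positive constants $c,C$ may depend on the problem and change from line to line.

In the Gaussian class, $x_0\sim\mathcal N(0,I)$, $\E[g]=x$, and
\begin{equation}\label{dyn}
x'=(1-a)x+a\zeta,\qquad a=\eta s,\qquad \zeta\sim\mathcal N(0,I)\text{ independent of }s.
\end{equation}

By \eqref{rec}, every $\eta\le1/(2L)$ gives
\begin{equation}\label{d1}
\E[Q']\le Q+N\eta^2 .
\end{equation}
Given $\rho>0$, choose $0<\bar\eta\le1/(2L)$ with $\bar\eta N\le Q/2$ on $\{r>\rho\}$. We call $\bar\eta$ the \emph{safe step} for $\rho$. By \eqref{rec}, there is $M\ge1$ for which this step gives
\begin{equation}\label{d2}
\E[MQ']\le MQ-(1+Q+r^2)\qquad(r>\rho).
\end{equation}
Finally, $\|g(x;\xi)-g(0;\xi)\|\le Cr$. Hence, for $r\le1$,
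\begin{equation}\label{mom}
\E[g]=O(r),\qquad\E[gg^{\mathrm T}]=vI+O(r),\qquad\E[\|g\|^3]\le C.
\end{equation}

\begin{lem}\label{taylor}
Let $0<r\le1$, $h=\eta/r$ and $G=\{h\|g\|\le1/2\}$. Suppose that $\Phi$ is $C^3$ on the closed ball of radius $r/2$ around $x$, with $\|\nabla^j\Phi\|\le Br^{-j}$ there for $0\le j\le3$. Then
\[
\E[\Phi(x')\one_G]=\Phi(x)-\eta\langle\E[g],\nabla\Phi(x)\rangle+\frac{v\eta^2}{2}\Delta\Phi(x)+O\big(B(h^3+h^2r)\big).
\]
\end{lem}

\begin{proof}
Let $P$ be the quadratic Taylor polynomial of $\Phi$ at $x$. On $G$ we have $|\Phi(x')-P(x')|\le CB(h\|g\|)^3$. Off $G$ we have $h\|g\|>1/2$, so $|P(x')|\le CB(h\|g\|)^3$. Now compute $\E[P(x')]$ using \eqref{mom}.
\end{proof}

\subsection{Dimension one: Theorem~\ref{gen}(a)}

Choose $\rho\le1$ with $\E[g^2]\ge v/2$ for $r\le\rho$. Use the safe step for $r>\rho$, and $\eta=hr$ with a small constant $h$ for $r\le\rho$. Put $Z=K\min(r,\rho)^{1/2}+Q$.

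For $0<r\le\rho$ we have $r'=r|1+y|$, where $y=-hg\operatorname{sign}(x)$, and $\E[y]\le0$ by convexity. For all real $y$,
\[
|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3.
\]
Hence $\E[\sqrt{r'}]\le(1-c)\sqrt r$ if $h$ is small. Also $\E[Q']\le C\sqrt r$ by \eqref{d1}. For large $K$ we get $\E[Z']\le(1-c/2)Z$.

For $r>\rho$, the first term of $Z$ cannot increase and $Z\le C(1+Q)$. So \eqref{d2} again gives contraction by a constant factor. Therefore $Y_t\le\E[Z_t]\le Ce^{-ct}$. \qed

\subsection{Dimensions three and four: Theorem~\ref{gen}(b,c)}

The next lemma turns a potential that grows near $w_*$ into a rule.

\begin{lem}\label{stop}
Let $\Phi:\R^d\to[0,\infty]$ be bounded outside every neighborhood of $0$, with $\Phi(x)\to\infty=\Phi(0)$ as $x\to0$. Let $\eta(x)\to0$ as $x\to0$. Suppose that, for all small $x\ne0$, the step $\eta(x)$ gives
\begin{equation}\label{gain}
\Phi(x')\le8\Phi(x)\ \text{ on }G,\qquad\E[\Phi(x')\one_G]\ge\Phi(x)+1.
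\end{equation}
Then there is $\delta>0$ with the following property. Let $\epsilon(n)$ be $n^{-2}$ or $1/(n\ln n)$. If, for large $n$, there are sets $S_n\supseteq\{\Phi\ge\delta n\}$ on which $Q\le C\epsilon(n)$, then $\gamma_t^F=O(\epsilon(t))$.
\end{lem}

\begin{proof}
Choose $\theta_2>0$ so that \eqref{gain} and $\eta(x)\le1/(2L)$ hold when $0<\|\nabla F\|\le\theta_2$. Let $b$ be the supremum of $\Phi$ on $\{\|\nabla F\|>\theta_2\}$. Choose $0<\theta_1<\theta_2$ with $\Phi\ge b$ on $\{\|\nabla F\|\le\theta_1\}$.

Define a mode $J_i$, starting from $J_{-1}=0$. Put $J_i=1$ if $\|\nabla F(w_i)\|\le\theta_1$, put $J_i=0$ if $\|\nabla F(w_i)\|>\theta_2$, and put $J_i=J_{i-1}$ otherwise. In mode $1$ use $\eta(x_i)$. In mode $0$ use a step that is safe on $\{\|\nabla F\|>\theta_1\}$. For $T\ge b$ let
\[
\Psi_i^T=(\min(\Phi(x_i),T)-b)J_i\in[-b,T].
\]
By the choice of the thresholds, a change of mode never decreases this quantity:
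\begin{equation}\label{switch}
\Psi_{i+1}^T\ge(\min(\Phi(x_{i+1}),T)-b)J_i .
\end{equation}

With $M$ from \eqref{d2}, set $K=1+\theta_2^2+MN/(4L^2)$, $\delta=1/(96K)$ and $T_n=8\delta n$. Fix a large $n_0\ge5$ with $T_{n_0}\ge\max(b,M)$. Let $\tau$ be the first $i$ with $x_i\in S_{t-i}$ or $i=t-n_0$, and use zero steps from time $\tau$ on. For $n=t-i\ge n_0$ define
\[
Z_i=K(2T_n-\Psi_i^{T_n})+MQ_i,\qquad\text{so that}\qquad KT_n+Q_i\le Z_i\le3KT_n(1+Q_i).
\]

Suppose $i<\tau$. In mode $1$ we have $\Phi(x_{i+1})\le T_n$ on $G$. Since $\Phi\ge0$, \eqref{gain} and \eqref{switch} show that $\Psi^{T_n}$ gains at least $1$ in expectation. In this mode also $Q_i\le\theta_2^2$, and \eqref{d1} applies. In mode $0$, $\Psi^{T_n}$ does not decrease, and \eqref{d2} applies. Replacing $T_n$ by $T_{n-1}$ can only lower $2T-\Psi_{i+1}^T$. In both modes, therefore,
\[
\E[Z_{i+1}\mid\text{past}]\le Z_i-(1+Q_i)\le(1-4/n)Z_i .
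\]
Since $\E[Z_0]\le Ct$ and $\prod_{k=n+1}^t(1-4/k)\le(n/t)^4$, we obtain $\E[Z_i\one_{\tau\ge i}]\le Cn^4/t^3$. This gives
\[
\Prob(t-\tau\le n)\le C(n/t)^3,\qquad\E[Q_\tau\one_{\tau=t-n_0}]\le Ct^{-3}.
\]
If $t-\tau>n_0$ lies in $(2^{-j-1}t,2^{-j}t]$, then $Q_\tau\le C4^j\epsilon(t)$, because $n^2\epsilon(n)$ is nondecreasing for $n\ge3$. This event has probability at most $C8^{-j}$. Summing over $j\ge0$ gives $Y_t=O(\epsilon(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}(b)]
Take $\Phi=(r^{-1}-r^{-3/4})_+$ and $\eta(x)=\|\nabla F(w)\|^{4/3}\asymp r^{4/3}$. We have $\Delta r^{-\alpha}=\alpha(\alpha+2-d)r^{-\alpha-2}$, so $\Delta\Phi\ge\frac3{16}r^{-11/4}$ for $d\le3$ and small $r$.

Apply Lemma~\ref{taylor} with $B=C/r$ and $h\asymp r^{1/3}$. The Laplacian term is at least $cr^{-1/12}$. The gradient term is $O(r^{1/3})$, and the error is $O(1)$. Also $\Phi(x')\le2/r$ on $G$. Hence \eqref{gain} holds for small $r$. Apply Lemma~\ref{stop} with $S_n=\{\|\nabla F\|\le C/n\}$ for a large $C$.
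\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}(c)]
Let $H=\nabla^2F(w_*)$ and $A=\Sigma^{-1/2}H\Sigma^{1/2}$, so that $\E[g]=Ax+o(r)$. Put
\[
k=\tfrac14\operatorname{Tr}A=\tfrac14\operatorname{Tr}H>0,\qquad p(\omega)=\langle A\omega,\omega\rangle-k .
\]
The function $p$ is a spherical harmonic of degree two on the unit sphere of $\R^4$, so its spherical Laplacian is $\Delta_Sp=-8p$. In a small ball around $0$ take
\[
\eta(x)=\frac kv\,r^2u,\qquad\Phi(x)=\frac1{r^2}\Big(\frac1u+\frac{p(\omega)}{2ku^2}\Big),
\]
and put $\Phi=0$ elsewhere. Using $\Delta=r^{-2}(\partial_u^2-2\partial_u+\Delta_S)$, we get
\[
\nabla\Phi=-\frac{2}{r^3u}\big(\omega+O(1/u)\big),\qquad\Delta\Phi=\frac1{r^4u^2}\Big(-2-\frac{4p}k+O(1/u)\Big).
\]
Lemma~\ref{taylor} applies with $B=C/r^2$ and has error $O(ru^3)$. It yields
\[
\E[\Phi(x')\one_G]-\Phi(x)=\frac{2k(k+p)}v-\frac{k^2+2kp}v+o(1)=\frac{k^2}v+o(1).
\]
Also $\Phi(x')\le(4+o(1))\Phi(x)$ on $G$. So \eqref{gain} holds after multiplying $\Phi$ by $2v/k^2$. On $S_n=\{\Phi\ge\delta n\}$ we have $r^2u\le C/n$, and thus $Q\le C/(n\ln n)$. Lemma~\ref{stop} completes the proof.
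\end{proof}

The Gaussian class satisfies the hypotheses of Theorem~\ref{gen}. Together with the $O(1/t)$ bound of \cite{Hog}, this proves the upper bounds of Theorem~\ref{main} for $d\ne2$.

\subsection{Dimension two: upper bound in Theorem~\ref{main}}

Let $\ell=(t/\ln t)^{1/3}$ be large and let $h=(96L^2\ln\ell)^{-1/2}$. Use the safe step for $r>1$ and $\eta=hr$ for $r\le1$. Stop as soon as $u\ge\ell$.

Let $0\le u<\ell$ and $D=u'-u$. The event $G_0=\{\|\zeta\|\le1/(4Lh)\}$ has probability $1-\ell^{-3}$. On it, $a\le1/4$ and $\|a\zeta\|\le r/4$, so $|D|\le1$. The logarithm is harmonic in the punctured plane. By the mean value property,
\[
\E\big[D\,\big|\,s,\|\zeta\|\big]=-\ln(1-a)\ge0\qquad\text{on }G_0 .
\]
On the event $\{s\ge1,\ \langle\zeta,\omega\rangle\ge2,\ \|\zeta\|\le3\}\subseteq G_0$ we have $r'\ge r+a\ge(1+h)r$. This event has constant positive probability, so $\E[D^2\one_{G_0}]\ge ch^2$. For $\Phi=\min(1+u_+,\ell+2)^2$ it follows that
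\[
\E[\Phi(x')]\ge\E[(1+u+D)^2\one_{G_0}]\ge\Phi(x)+ch^2-(\ell+1)^2\ell^{-3}\ge\Phi(x)+ch^2/2 .
\]
For $r>1$, $\Phi$ is at its minimum and cannot decrease.

Put $Z=Kh^{-2}((\ell+2)^2-\Phi)+MQ$ with a large constant $K$. By \eqref{d1} and \eqref{d2}, $\E[Z']\le Z-(1+Q)$ before stopping. Moreover, $Q\le Z\le C\ell^2(\ln\ell)(1+Q)$. Separating the runs that have stopped from the others gives
\[
Y_t\le Ce^{-2\ell}+C\ell^2(\ln\ell)\exp\Big(-\frac{ct}{\ell^2\ln\ell}\Big)\le e^{-\Omega(\ell)}.
\]
\qed

\subsection{Cumulative error: upper bound in Theorem~\ref{cum}}

We bound $\sum_{i<t}\E[r_i^2]$ for any $\Sigma\succ0$. Let $\rho=e^{-\bar u}$ with a large constant $\bar u$, and let $\rho_i=\rho/(\sqrt{i+3}\,\ln(i+3))$. Note that $\sum_i\rho_i^2<\infty$. In iteration $i$, use the safe step if $r>\rho$ and a zero step if $r\le\rho_i$. In between, use
\[
\eta=\frac{r^2u}{v}\quad(d=2),\qquad\eta=\frac{r^2}{(d-2)v}\quad(d\ge3).
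\]
For a radial function $\varphi(u)$, the two main terms in Lemma~\ref{taylor} add up to
\[
\eta\varphi'+\frac{vh^2}2\big(\varphi''-(d-2)\varphi'\big)=\frac{vh^2}2\cdot\begin{cases}\varphi''+2\varphi'/u,&d=2,\\ \varphi''+(d-2)\varphi',&d\ge3.\end{cases}
\]
Let $\varphi_1=2v\ln u$ for $d=2$ and $\varphi_1=2(d-2)vu$ for $d\ge3$. For $\varphi_1$ the expression equals $r^2$. For $\varphi_2=-u^{-1/2}$ and large $u$, it is at least $cr^2u^{-3/2}$. When Lemma~\ref{taylor} is applied to $\varphi_j(u)-\varphi_j(\bar u)$ at $u\ge\bar u$, the error is $O(r^3u^4)$, uniformly in $\bar u$.

Put $\ell=\ln(2/\rho_t)$, let $\hat u$ be $u$ clipped to $[\bar u,\ell]$, and let $\Phi_j=\varphi_j(\hat u)-\varphi_j(\bar u)\ge0$. If $i<t$ and $\rho_i<r\le\rho$, then $u'\le\ell$ on $G$. Hence $\Phi_j(x')\ge(\varphi_j(u')-\varphi_j(\bar u))\one_G$. For large $\bar u$ we conclude that
\[
\E[\Phi_1(x')]-\Phi_1(x)\ge r^2-Cr^3u^4,\qquad\E[\Phi_2(x')]-\Phi_2(x)\ge cr^2u^{-3/2}.
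\]
Both $r^3u^4$ and $\eta^2$ are $O(r^2u^{-3/2})$. By \eqref{d1}, for a large constant $K$, the potential $\Psi=\Phi_1+K\Phi_2-MQ$ therefore gains at least $r^2$ in expectation.

The same gain holds for $r>\rho$ by \eqref{d2}, since $\Phi_1=\Phi_2=0$ there. A zero step gains $0\ge r^2-\rho_i^2$. Summing over $i<t$ gives
\[
\sum_{i<t}\E[r_i^2]\le\varphi_1(\ell)+O(1)=(1+o(1))\cdot\begin{cases}2v\ln\ln t,&d=2,\\ (d-2)v\ln t,&d\ge3.\end{cases}
\]
For $\Sigma=\sigma^2I$ we have $Q=\sigma^2r^2$ and $v\sigma^2=N/(2d)$, which gives the stated constants. For other $\Sigma$, use $Q\asymp r^2$. \qed

\section{Proofs of the Lower Bounds}

Fix a problem in the Gaussian class and any rule. Conditionally on the past and on $s$, the number $a\ge0$ in \eqref{dyn} is fixed. We write $\E_a$ and $\Prob_a$ for the remaining average over $\zeta$. Almost surely, $x_i\ne0$ for all $i$. Since $Q\asymp r^2$, it suffices to work with $r$.

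\subsection{Theorem~\ref{main} for $d\ne2$}

\begin{lem}\label{power}
Let $0<\alpha<d-2$ and $\nu=d-2-\alpha$. For all $a\ge0$,
\[
\E_a[(r')^{-\alpha}]\le\big((1-a)^2r^2+\nu a^2\big)^{-\alpha/2}\le(r^{-2}+1/\nu)^{\alpha/2}.
\]
\end{lem}

\begin{proof}
Assume $a>0$. For $0\le\tau<a^2$ put $U(y,\tau)=\|y\|^2+\nu(a^2-\tau)$. Then
\[
\big(\partial_\tau+\tfrac12\Delta\big)U^{-\alpha/2}=\frac\alpha2U^{-\alpha/2-1}\Big(\nu-d+(\alpha+2)\frac{\|y\|^2}U\Big)\le0 .
\]
So $U^{-\alpha/2}$ is a nonnegative supermartingale along a Brownian motion started at $(1-a)x$. Fatou's lemma as $\tau\uparrow a^2$ gives the first inequality. Minimizing the quadratic in $a$ gives the second.
\end{proof}

\noindent{\bf Case $d\ge4$.} For $\alpha\le2$, Lemma~\ref{power} gives $\E[r_t^{-\alpha}]\le\E[r_0^{-\alpha}]+t\nu^{-\alpha/2}$. Here $\E[r_0^{-\alpha}]\le1$, since $\E[r_0^{-2}]=1/(d-2)$. By Jensen's inequality, $\E[r_t^2]\ge\E[r_t^{-\alpha}]^{-2/\alpha}$. For $d\ge5$, take $\alpha=2$ to get $\Omega(1/t)$. For $d=4$, take $\alpha=2-2/\ln t$, so that $\nu=2/\ln t$. For large $t$ this gives
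\[
\E[r_t^2]\ge\nu\,(t+1)^{-2/\alpha}\ge\frac{c}{t\ln t}.
\]

\noindent{\bf Case $d=3$.} By Newton's theorem, the average of $1/\|\cdot\|$ over the sphere with center $y$ and radius $\rho$ is $1/\max(\|y\|,\rho)$. Since $\E[1/\|\zeta\|]=\sqrt{2/\pi}<1$,
\[
\E_a[1/r']\le\frac1{\max(|1-a|r,\,a)}\le\frac1r+1 .
\]
Thus $\E[1/r_t]\le t+1$ and $\E[r_t^2]\ge(t+1)^{-2}$.

\vspace{1mm}
\noindent{\bf Case $d=1$.} With conditional probability at least $p=\Prob(\zeta\ge1)$, we have $r'\ge|1-a|r+a\ge\min(r,1)$. Hence $\E[r_t^2]\ge\Prob(r_t\ge1)\ge p^{t+1}$. \qed

\subsection{Theorem~\ref{main} for $d=2$}

For $a>0$, the density of $x'$ is at most $1/(2\pi a^2)$. Therefore
\begin{equation}\label{ball}
\Prob_a(u'\ge y)\le\frac{e^{-2y}}{2a^2}.
\end{equation}
For $0<a\le1/2$, \eqref{dyn} gives
\begin{equation}\label{X}
u'\le u-\ln(1-a)-X,\qquad X=\min(\ln\|\omega+\beta\zeta\|,\ \ln4),\qquad\beta=\frac a{(1-a)r}.
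\end{equation}

\begin{lem}\label{plane}
For all $\beta>0$, $\E[X]\ge(\ln2)e^{-2/\beta^2}$ and $\E[X^2+|X|^3]\le C\min(\beta^2,1)$.
\end{lem}

\begin{proof}
Condition on $\rho=\beta\|\zeta\|$. If $\rho\le3$, the truncation is inactive and the circular average of $X$ is $\max(\ln\rho,0)$. If $\rho>3$, then $X\ge\ln2$. So $\E[X]\ge(\ln2)\Prob(\rho\ge2)$, which is the first claim.

If $\rho\le1/2$, then $|X|\le2\rho\le1$. The event $\rho>1/2$ has probability at most $\min(8\beta^2,1)$, and on it $|X|\le\ln4$ unless $\|\omega+\beta\zeta\|<1/2$. On that disc, the density of $\omega+\beta\zeta$ is at most $(2\pi\beta^2)^{-1}e^{-1/(8\beta^2)}\le C\min(\beta^2,1)$. Powers of the logarithm are integrable on the disc, so the second claim follows.
\end{proof}

Let $P$ be the $C^2$ function with $P=1$ on $(-\infty,0]$, $P=0$ on $[1,\infty)$, and $P'(y)=-30y^2(1-y)^2$ on $[0,1]$. It satisfies $P(1/2)=1/2$, $|P'|\le2$ and $P''(y)\ge-60y_+$, and it is convex on $[1/2,\infty)$. For large $\ell$ put $\psi(u)=P((u-\ell)/\ell)$. We claim that, for all $u\in\R$ and $\beta>0$,
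\begin{equation}\label{sub}
\E[\psi(u-X)]\ge(1-\lambda)\psi(u),\qquad\lambda=\frac{C_1}{\ell^2\ln\ell},
\end{equation}
where $C_1$ is an absolute constant.

Write $z=u-\ell$. If $z\ge\ell/2+2$, both $u$ and $u-X$ lie in the region where $\psi$ is convex. Then $\psi(u-X)\ge\psi(u)+|\psi'(u)|X$, and \eqref{sub} follows from $\E[X]\ge0$.

If $z<\ell/2+2$, then $\psi(u)\ge1/3$. Taylor's theorem and Lemma~\ref{plane} give
\[
\E[\psi(u-X)]-\psi(u)\ge(\ln2)|\psi'(u)|e^{-2/\beta^2}-\frac{C(z_++1)\min(\beta^2,1)}{\ell^3}.
\]
If $z\le\sqrt\ell$ or $\beta^2\le8/\ln\ell$, the last term is $O(1/(\ell^2\ln\ell))$. Otherwise $|\psi'(u)|\ge cz^2/\ell^3$ and $e^{-2/\beta^2}\ge\ell^{-1/4}$. The first term is then at least $cz\ell^{1/4}/\ell^3$ and exceeds the last. This proves \eqref{sub}.

Put $\delta=e^{-\ell/2}$. For every $a\ge0$ we have
\[
\E_a[\psi(u')]\ge(1-\lambda)\psi(u)-\delta .
\]
This is trivial for $a=0$. For $a\ge\delta$, it follows from \eqref{ball} with $y=\ell$. For $0<a<\delta$, it follows from \eqref{X}, \eqref{sub}, $-\ln(1-a)\le2\delta$ and $|\psi'|\le2/\ell$. Since $\E[\psi(u_0)]\ge1/2$, we obtain
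\[
\Prob(u_t<2\ell)\ge\E[\psi(u_t)]\ge\tfrac12(1-\lambda)^t-te^{-\ell/2}.
\]
Take $\ell=K(t/\ln t)^{1/3}$ with $K^3\ge\max(1,32C_1)$. For large $t$ we have $\ln\ell\ge\frac14\ln t$, so $\lambda t\le\ell/8$. The right side is then at least $\frac14e^{-\ell/4}$. Hence $\E[r_t^2]\ge e^{-5\ell}$, which completes the proof of Theorem~\ref{main}. \qed

\subsection{Cumulative error: lower bound in Theorem~\ref{cum}}\label{cumlow}

We prove the bound for the smaller quantity $R=\sum_{i<t}\E[\min(r_i^2,1)]$. Fix $\alpha\in(0,1/2)$ and define
\[
(\chi,\ b,\ \nu)=\begin{cases}\big(\max(u,1)^\alpha,\ r^2u,\ 1-2\alpha\big),&d=2,\\ \big(r^{-\alpha},\ r^2,\ d-2-\alpha\big),&d\ge3.\end{cases}
\]
Put $\Gamma(a)=\E_a[\chi(x')]/\chi(x)-1$ and $q(y)=\alpha(y-\nu y^2/2)$. Constants may now depend on $\alpha$.

\begin{lem}\label{gam}
(i) For each $\rho>0$ there is $C_\rho$ with $\Gamma(a)\le C_\rho r^2$ for all $r\ge\rho$ and $a\ge0$.

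(ii) For each $K\ge2/\nu$, as $r\to0$ and uniformly in $y\ge0$,
\[
\Gamma(yb)\le r^2\big(q(\min(y,K))+o(1)\big).
\]
\end{lem}

\begin{proof}
Note that $q$ decreases on $[1/\nu,\infty)$. Write $\bar y=\min(y,K)$, and in (ii) put $a=yb$.

Let $d\ge3$. Lemma~\ref{power} gives $\Gamma(a)\le(1+r^2/\nu)^{\alpha/2}-1$, which proves (i). It also proves (ii), because
\[
(1-a)^2+\nu a^2/r^2\ge1-r^2(2y-\nu y^2)\ge1-r^2(2\bar y-\nu\bar y^2).
\]

Let $d=2$ and $a>0$. For $r\ge\rho$, $\E_a[\chi(x')]$ is bounded: use \eqref{ball} if $a\ge1/2$, and \eqref{X} with Lemma~\ref{plane} otherwise. Since $\chi\ge1$, this proves (i).

For (ii), first suppose $a\ge\sqrt r$. By \eqref{ball}, $\E_a[\max(u',1)]\le u/2+1$. Jensen's inequality gives $\Gamma(a)\le-c$, which is stronger than (ii).

Now suppose $a<\sqrt r$, and put $D=-\ln(1-a)-X\ge-\ln4$. The function $1+\alpha z-(1+z)^\alpha$ increases as $z$ moves away from $0$ on either side. Expanding it for $|z|\le1/u$ and using \eqref{X} gives
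\[
\Gamma(a)\le\E[(1+D/u)^\alpha]-1\le\frac{\alpha\E[D]}u-(1-o(1))\frac{\alpha(1-\alpha)}{2u^2}\E[\min(D^2,1)].
\]
We have $0\le-\ln(1-a)\le\beta r$. Hence $\E[D]\le\beta r$, and $D/\beta\to-\langle\zeta,\omega\rangle$ as $(\beta,r)\to0$ with $\omega$ fixed. By Fatou's lemma, $\liminf\E[\min(D^2,1)]/\beta^2\ge1$. Since $\nu<1-\alpha$, there is $\beta_0>0$ such that, for $\beta\le\beta_0$ and small $r$,
\[
\Gamma(a)\le\alpha\Big(\frac{\beta r}u-\frac{\nu\beta^2}{2u^2}\Big)=r^2q\Big(\frac y{1-a}\Big)\le r^2\big(q(\bar y)+o(1)\big).
\]
For $\beta>\beta_0$, Lemma~\ref{plane} gives $\E[D]\le2\sqrt r-(\ln2)e^{-2/\beta_0^2}$. So $\Gamma(a)\le-c/u$ for small $r$, which is again stronger than (ii).
\end{proof}

We now average over $s$. For small $r$, write $\eta=yb$, so that $a=ysb$. If $Ly\le K$, then
\[
\E[q(\min(ys,K))]=\alpha(y-\nu vy^2/2)\le\frac\alpha{2\nu v}.
\]
If $Ly>K$ and the constant $K$ is large, this expectation is at most $\alpha/(2\nu)+\Prob(s\ge1)\,q(K/L)<0$. Hence there is $\rho\in(0,1)$ such that, for all $r\le\rho$ and $\eta\ge0$,
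\begin{equation}\label{k}
\frac{\E[\chi(x')]}{\chi(x)}-1\le kr^2,\qquad k=\frac{(1+\alpha)\alpha}{2\nu v}.
\end{equation}

Let $\psi=\ln(1+\theta\chi)\ge0$, where $\theta>0$ is small. For $r\le\rho$, concavity and \eqref{k} give $\E[\psi(x')]-\psi(x)\le kr^2$. For $r>\rho$, $\E[\chi(x')]$ is bounded uniformly in $x$ and $\eta$. This follows from Lemma~\ref{power} for $d\ge3$, and from the proof of Lemma~\ref{gam}(i) for $d=2$. So in this region $\E[\psi(x')]\le\theta\,\E[\chi(x')]\le k\rho^2$ if $\theta$ is small. Every step therefore gains at most $k\min(r^2,1)$, and
\[
\E[\psi(x_i)]\le\E[\psi(x_0)]+kR\qquad(i<t),
\]
where $\E[\psi(x_0)]<\infty$.

If $R>\ln^2t$, there is nothing to prove. Otherwise some $i<t$ has $\E[\min(r_i^2,1)]\le(\ln^2t)/t$. By Markov's inequality, $r_i^2\le(\ln^3t)/t$ with probability at least $1-1/\ln t$. Thus $\E[\psi(x_i)]$ is at least $(1-o(1))\alpha\ln\ln t$ for $d=2$, and at least $(1-o(1))\frac\alpha2\ln t$ for $d\ge3$. Uniformly over all rules,
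\[
R\ge(1-o(1))\frac{\nu v}{1+\alpha}\cdot\begin{cases}2\ln\ln t,&d=2,\\ \ln t,&d\ge3.\end{cases}
\]
Letting $\alpha\to0$ matches the upper bound and proves Theorem~\ref{cum}. \qed

\section{Related Work}

\noindent{\bf Optimal step sizes.} The model, the Gaussian class and the quantity $\gamma_t^F$ come from \cite{NNV}. Schaul et al.\ \cite{Schaul} derived the greedy step size for noisy quadratics, and Wu et al.\ \cite{Wu} proved it optimal among deterministic schedules in the spherical case. Recent exact analyses of SGD \cite{BZ,GS} also concern predetermined schedules. Our results show that optimality among such schedules does not carry over to rules that observe the iterate.

\vspace{1mm}
\noindent{\bf Controlled random walks.} The closest ideas are in the work of Alexander \cite{Alex}, Gurel-Gurevich, Peres and Zeitouni \cite{GPZ}, and Armstrong and Zeitouni \cite{AZ}. They control a martingale with bounded increments so that it ends in a fixed target. The strategy of moving quickly until the target is reached and then waiting appears in \cite{Alex,GPZ}. In our problem the target shrinks with $t$, failures are charged their squared distance, and one scalar controls both the drift and the noise.

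\vspace{1mm}
\noindent{\bf Tools.} Power and logarithmic Lyapunov functions for walks near criticality go back to Lamperti \cite{Lam}. Superharmonic powers, inverse moment bounds like Lemma~\ref{power}, and the constant $d-2$ are familiar from shrinkage estimation \cite{Stein}.

\vspace{1mm}
\noindent{\bf Known and unknown horizons.} Gaps between these two settings are known for deterministic schedules on ill-conditioned least squares \cite{Ge} and on nonsmooth convex objectives \cite{KS}. The gap in Corollary~\ref{univ} occurs even when the objective is a perfectly conditioned quadratic, where deterministic schedules have no such gap.

\end{document}
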